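# Normalized Advantage Functions Outside the Euler Model: When the Greedy Policy Still Works

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalized advantage functions (NAF) algorithm uses Q-functions that are quadratic in the action. For the Euler discretization of a control-affine problem with step $h$, a Bellman residual of at most $\varepsilon h$ is known to make the greedy policy $O(\varepsilon)$-optimal in the discretized model. We ask what this policy does when it controls the differential equation itself. Under a rank condition, which holds for fully actuated mechanical systems, the loss remains $O(\varepsilon)$ for quadratic Q-functions with advantages of order $h$. No smoothness of the value function is needed, and the statement is false for non-quadratic Q-functions. Without the rank condition, quadratic Q-functions with $\varepsilon\to0$ can make the system execute arbitrarily prescribed actions throughout a region. For linear systems of this kind with unsaturated optimal control, we find the exact accuracy that restores the guarantee: $\varepsilon=o(1/\ln^2h)$.

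## 1 INTRODUCTION

A reinforcement learning agent for a physical system is usually trained on a numerical model. In Q-learning (Watkins & Dayan, 1992), it approximately solves the Bellman equation of that model and then acts greedily. With continuous actions, NAF (Gu et al., 2016) makes the greedy action easy to compute by taking the Q-function quadratic in the action.

Plaksin & Martyanov (2022) justified this choice for Euler discretizations of control-affine problems with smooth value functions. They introduced a family $\mathbb Q$ of quadratic functions and proved that it contains functions with residual at most $\varepsilon h$. They also proved that the greedy policy of any such function earns a return within $3T\varepsilon$ of the continuous-time optimum, where $T$ is the horizon.

That return is measured along the Euler trajectory. A policy used as a feedback observes the states of the differential equation, which differ from the Euler prediction by $O(h^2)$ at every step. This would be harmless if the learned value function were Lipschitz uniformly in $h$, but a small residual gives no such bound. Does the guarantee survive anyway?

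We show that the answer depends on the direction of the Euler error. If the control reaches every direction within two steps, the guarantee survives with the same order (Theorem 1). Where the error points outside the directions reached in two steps, the greedy actions on the differential equation can be prescribed at will (Theorem 2). For linear systems we determine exactly how small $\varepsilon$ must then be (Theorem 3). Finally, the positive result is a consequence of the quadratic form and fails without it (Theorem 4). Both kinds of dynamics occur among the benchmarks of Plaksin & Martyanov.

## 2 BACKGROUND

Let $U\subset\mathbb R^m$ be the action set, $h=T/k$, and $t_i=ih$. A Q-function is a collection of functions $Q(t_i,x,u)$, $0\le i<k$, continuous in $(x,u)$. Its value function and greedy policy are
$$V(t_i,x)=\max_{u\in U}Q(t_i,x,u),\qquad \mu(t_i,x)\in\operatorname*{Argmax}_{u\in U}Q(t_i,x,u).$$

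The family $\mathbb Q$ consists of the functions
$$Q=V-(u-\tilde\mu)^TP(u-\tilde\mu)+\min_{u'\in U}(u'-\tilde\mu)^TP(u'-\tilde\mu),\tag{1}$$
where $V$, $\tilde\mu$, and the positive-definite matrix $P$ depend continuously on the state. The original family $\mathbb Q_{NAF}$ is obtained by requiring $\tilde\mu\in U$.

The natural size of the advantage $Q-V$ is $h$ (Baird, 1994; Tallec et al., 2019). We write $\mathbb Q^M$ for the functions in $\mathbb Q$ with $V-Q\le Mh$ on the state set $S$ defined below.

## 3 PROBLEM STATEMENT

The problem is to maximize
$$J(u(\cdot))=\sigma(x(T))-\int_0^T\ell(t,x(t),u(t))\,dt,\qquad \ell=q(t,x)+u^Tr(t,x)u,$$
subject to
$$\dot x=f(t,x)+g(t,x)u,\qquad x(0)=z\in\mathbb R^n,\qquad u(t)\in U.\tag{2}$$
Its value function is denoted by $V_*$.

The set $U$ is convex and compact with nonempty interior. We take $f,g\in C^2$, $q,r\in C^1$, $\sigma$ continuous, $r$ symmetric positive-definite, and $\|f+gu\|\le\kappa_0(1+\|x\|)$. We also assume that the columns of $g$ are independent and span a fixed subspace. In suitable coordinates $x=(y,v)\in\mathbb R^{n-m}\times\mathbb R^m$, equation (2) then reads
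$$\dot y=a(t,x),\qquad \dot v=c(t,x)+b(t,x)u,$$
with $b$ invertible. The symbols $a_t,a_y,a_v$ denote partial derivatives.

Fix $\kappa>\kappa_0$ and put
$$S=\{(t,x)\in[0,T]\times\mathbb R^n:\ 1+\|x\|\le(1+\|z\|)e^{\kappa t}\}.$$
This set is invariant under (2) and under the Euler step $E_i(x,u)=x+h(f(t_i,x)+g(t_i,x)u)$. We call $Q$ an **$\varepsilon$-solution** if, with $V(T,\cdot)=\sigma$,
$$\big|Q(t_i,x,u)+h\ell(t_i,x,u)-V(t_{i+1},E_i(x,u))\big|\le\varepsilon h,\qquad (t_i,x)\in S,\quad u\in U,\quad i<k.\tag{3}$$

Now apply the greedy policy to (2) by setting $u(t)=\mu(t_i,x(t_i))$ on $[t_i,t_{i+1})$. The quantity of interest is
$$\operatorname{Loss}(Q)=V_*(0,z)-J(u(\cdot)).$$

When $V_*\in C^1$, we use the notation
$$H(t,x,p)=\max_{u\in U}\big(\langle p,u\rangle-u^Tru\big),\qquad p_*=g^T\nabla_xV_*,\qquad \tilde\mu_*=\tfrac12r^{-1}p_*.$$
The maximizer for $p=p_*$ is the optimal feedback $\mu_*(t,x)$, which is continuous. The *optimal motions* are the solutions of $\dot x=f+g\mu_*$, $x(0)=z$. We let $\omega$ be the modulus of continuity of $(\partial_tV_*,\nabla_xV_*)$ on the convex hull of $S$.

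## 4 GREEDY POLICIES ON THE DIFFERENTIAL EQUATION

A change of action moves $v$ by an amount of order $h$. One step later, it moves $y$ by an amount of order $h^2$, in the range of $a_v$. The Euler error in $y$ also has order $h^2$. We first consider the case where this range is the whole space.

**Theorem 1.** Let $\operatorname{rank}a_v=n-m$ on $S$. For every $M$ there is a constant $C$ with the following property. For every $\varepsilon>0$ there is $k_*$ such that, for $k\ge k_*$, every $\varepsilon$-solution $Q\in\mathbb Q^M\cup\mathbb Q_{NAF}$ satisfies
$$\operatorname{Loss}(Q)\le C\varepsilon.$$

Next, suppose that $a_v$ has constant rank. The leading term of the Euler error leaves its range exactly on the open set
$$G=\{(t,x):\ 0<t<T,\quad a_t+a_ya\notin\operatorname{ran}a_v\}.$$

**Theorem 2.** Let $V_*\in C^1$ and let $a_v$ have constant rank. There is a constant $C$ such that, for every compact $\Omega\subset G$ and $\theta>0$, one can find $M$ and $k_*$ with the following property.

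Let $k\ge k_*$, and let $x(\cdot)$ be the motion of (2) under a step control $w_0,\dots,w_{k-1}\in U$ such that
$$\|w_i-\tilde\mu_*(t_i,x(t_i))\|\le\theta\ \text{ if }(t_i,x(t_i))\in\Omega,\qquad w_i=\mu_*(t_i,x(t_i))\ \text{ otherwise}.$$
Then there is an $\varepsilon$-solution $Q\in\mathbb Q^M$ with
$$\varepsilon=C\Big(\frac{\theta^2}{\ln^2k}+\omega(k^{-1/2})\Big)\tag{4}$$
and $\mu(t_i,x(t_i))=w_i$ for all $i$.

Consequently, if every optimal motion passes through $G$, there are $M$, $\varepsilon_k\to0$, and $\varepsilon_k$-solutions $Q_k\in\mathbb Q^M$ with $\liminf_k\operatorname{Loss}(Q_k)>0$.

For large $\theta$, the actions inside $\Omega$ are unrestricted. The constructed functions have $P=hr$ and $\tilde\mu=\frac12r^{-1}b^T\nabla_vV$. Thus the failure persists under the reward-based and gradient-based restrictions on (1) proposed by Plaksin & Martyanov.

The logarithm in (4) is sharp.

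**Theorem 3.** Let the dynamics be $\dot x=Fx+Bu$ with constant matrices, let $V_*\in C^1$, and let $\mu_*\in\operatorname{int}U$ along every optimal motion for $t<T$.

(a) If $\varepsilon_k\ln^2k\to0$, then $\operatorname{Loss}(Q_k)\to0$ for every sequence of $\varepsilon_k$-solutions, quadratic or not.

(b) Suppose also that the derivatives of $V_*$ are locally Hölder continuous and that every optimal motion passes through $G$. If $\varepsilon_k\ln^2k\not\to0$, then there is $\gamma>0$ such that, for infinitely many $k$, some $\varepsilon_k$-solution in $\mathbb Q$ has loss at least $\gamma$.

The last theorem shows that the quadratic form cannot be dropped from Theorem 1, even when the residual is $O(h^2)$.

**Theorem 4.** Let $\dot y=v$, $\dot v=u$, $U=[-1,1]$, $T=1$, $q=0$, $r=1$, $\sigma=2v$, and $z=0$. For every $k$ there is a $(16/k)$-solution $Q$, not required to be quadratic, with $V-Q\le20h$ and $\operatorname{Loss}(Q)\ge3$.

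All four theorems are proved in the appendices. The negative results are asymptotic worst-case statements. They show what inequality (3) fails to certify, and they do not assert that training will find these functions.

## 5 EXAMPLES

### 5.1 LINEAR SYSTEMS

Let $(F,B)$ be controllable. The condition of Theorem 1 is $\operatorname{rank}[B,FB]=n$, and $G$ is given by $F^2x\notin\operatorname{ran}[B,FB]$.

If the rank condition fails, controllability prevents $\operatorname{ran}[B,FB]$ from being $F$-invariant. Hence $G$ is the complement of a proper subspace at each time $0<t<T$. When $V_*\in C^1$, Theorem 2 then gives a nonvanishing loss for every initial state outside that subspace. In particular, the guarantee holds for the double integrator and fails for the triple integrator.

### 5.2 PENDULUM AND DUBINS CAR

For the pendulum and other fully actuated mechanical systems, $a=v$, so the rank condition holds. For the Dubins car, $a=(\cos v,\sin v)$. Here the rank condition fails while $G$ is empty, and our theorems leave this case open.

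### 5.3 THE TARGET PROBLEM

In this benchmark (Munos, 2006; Plaksin & Martyanov, 2022), a hand moves a mass through a spring:
$$\dot x_1=u_1,\qquad \dot x_3=x_5,\qquad \dot x_5=x_1-x_3,$$
and likewise for $(x_2,x_4,x_6,u_2)$. The data are $T=10$, $U=[-1,1]^2$, $z=0$, $q=0$, $r=0.001I$, and
$$\sigma=-x_1^2-x_2^2-(x_3-2)^2-(x_4-2)^2.$$
We check all the hypotheses of Theorem 3.

*Smoothness.* The function $V_*(t,\cdot)$ is concave. It is also a supremum of quadratics with a common Hessian, so its gradient is Lipschitz uniformly in $t$. Since $V_*$ is locally Lipschitz in $t$, interpolation shows that $\nabla_xV_*$ is locally $\frac12$-Hölder in $t$. The Hamilton–Jacobi–Bellman equation, valid almost everywhere, then makes $\partial_tV_*$ locally Hölder too.

*The optimal control is interior.* We have $x_1(T)=\int u_1$ and $x_3(T)=\int(1-\cos(T-t))u_1$. The unconstrained optimum therefore has the form $u_1=\alpha+\beta\cos(T-t)$, for which $\int u_1^2\ge9\alpha^2+3\beta^2$.

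Put $\varphi=\cos(T-t)-T^{-1}\sin T$, so that $\int\varphi^2>4$. The control $-2\varphi/\int\varphi^2$ gives $x_1(T)=0$ and $x_3(T)=2$, and its squared $L^2$ norm is below $1$. Hence the optimum also has $\int u_1^2<1$, which gives $|u_1|\le|\alpha|+|\beta|<2/3$. It is thus the unique constrained optimum as well.

*The optimal motion meets $G$.* Here $G$ is given by $(x_1,x_2)\ne(x_3,x_4)$, meaning that the spring is stretched. A motion from $0$ that avoids $G$ stays at $0$ and earns $-8$, whereas the optimum exceeds $-0.002$.

So, in this benchmark, a residual of $\varepsilon_kh$ guarantees vanishing loss on the differential equation **if and only if** $\varepsilon_k\ln^2k\to0$.

## 6 RELATED WORKS

It is known that a controller can stabilize an Euler model and destabilize the exact sampled system. Dead-beat control of the triple integrator is a standard example (Nešić et al., 1999; Nešić & Teel, 2004). Grüne & Nešić (2003) study the same issue for optimization-based controllers. The sufficient conditions in this literature rest on consistency assumptions and on regularity that is uniform in the discretization parameter. In our setting the actions are bounded, the regularity has to be derived from the Bellman residual, and we obtain a sharp accuracy threshold.

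Recent performance bounds also rely on regularity. Jones & Peet (2025) use a Sobolev norm of the value error. Kim et al. (2026) multiply the model error by a bound on the discrete gradient of the learned value. Yao et al. (2026) control discretization errors under smoothness assumptions on features and policies. Inequality (3) supplies none of these bounds.

The closest precedent for the logarithm is due to Khanin et al. (2005). For a quadratic Lagrangian with a bounded time-dependent potential, they show that minimizers can reach speeds logarithmic in the horizon, and no more. The idea of gaining a fixed increment on each of a geometric sequence of time scales is theirs. We realize it with compactly supported smooth functions compatible with (1), and use the Euler error to place a disjoint copy at every sampled state.

The proof of Theorem 3(a) extends their kind of upper bound to underactuated linear systems by an iteration in the style of Campanato (1964). The proof of Theorem 1 uses arguments of Landau–Kolmogorov and Marchaud type (DeVore & Lorentz, 1993).

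## A APPENDIX: PRELIMINARY ESTIMATES

Constants $C$ depend on the problem data, and in Appendix B also on $M$. They never depend on $\varepsilon$, $k$, or $Q$.

**Lemma 1.** Every $\varepsilon$-solution satisfies $|V-V_*|\le T\varepsilon+o(1)$ at the grid times, uniformly on $S$ as $k\to\infty$. If $V_*\in C^1$, every control satisfies
$$C^{-1}\int_0^T\|u-\mu_*(t,x(t))\|^2dt\le V_*(0,z)-J(u(\cdot))\le C\int_0^T\|u-\mu_*(t,x(t))\|\,dt.\tag{5}$$
The same holds from any initial position in $S$.

**Proof.** By backward induction, $V$ is within $T\varepsilon$ of the optimal value of the Euler model.

Replace a control by its averages over the steps, which belong to $U$. The resulting Euler trajectory is within $O(h)$ of the motion, by Gronwall's inequality. By Jensen's inequality, its running cost exceeds the continuous one by at most $O(h)$. For step controls, the two costs agree up to $O(h)$. Uniform continuity of $\sigma$ on compact sets gives the first claim.

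If $V_*\in C^1$, then (Bardi & Capuzzo-Dolcetta, 1997)
$$\partial_tV_*+\langle\nabla_xV_*,f\rangle-q+H(t,x,p_*)=0.\tag{6}$$
Hence the middle term of (5) equals $\int\big(H(t,x,p_*)-\langle p_*,u\rangle+u^Tru\big)dt$. The integrand is Lipschitz and strongly convex in $u\in U$, with minimum $0$ at $\mu_*$. ∎

We will use rescaled coordinates. Fix a base point $(t_i,\bar y,\bar v)\in S$, and let bars denote values there. Put $D=\bar a_v\bar b$ and $e=\bar a_t+\bar a_y\bar a+\bar a_v\bar c$. At time $t_{i+j}$, where $j$ may be negative, define $\zeta=(\xi,\eta)$ by
$$y=\bar y+jh\bar a+\tfrac12j(j-1)h^2e+h^2\xi,\qquad v=\bar v+jh\bar c+h\bar b\eta.\tag{7}$$

**Lemma 2.** Let $|j|,\|\xi\|,\|\eta\|\le R$, where $R\ge1$ and $hR^2\le1$. Up to errors $O(hR^2)$, one step with action $u$ maps $(\xi,\eta)$ to
$$\begin{aligned}&(\xi+D\eta,\ \eta+u)&&\text{in the Euler model},\\ &(\xi+D\eta+\tfrac12(e+Du),\ \eta+u)&&\text{along (2)}.\end{aligned}$$

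**Proof.** Taylor's formula gives $a(t_{i+j},x)=\bar a+jhe+hD\eta+O(h^2R^2)$ and $c+bu=\bar c+\bar bu+O(hR)$. Substitution gives the Euler formula. The exact step differs from the Euler step by $O(h^2)$ in $v$, and by $\frac12h^2(e+Du)+O(h^3R)$ in $y$. ∎

## B APPENDIX: THEOREM 1

Fix $u^0\in\operatorname{int}U$. We repeatedly use the following consequence of the equivalence of norms in finite dimensions.

**(P)** If a polynomial of degree at most two has oscillation at most $A$ on a ball of radius $\Lambda$ about $0$, then its linear coefficients are $O(A/\Lambda)$ and its quadratic coefficients are $O(A/\Lambda^2)$.

The main step is a regularity statement for the limiting dynamics in Lemma 2. It says that the Euler error accumulated over $N$ steps costs no more than the residual accumulated over the same steps.

**Lemma 3.** Let $D$ have a right inverse $D^+$, let $N\in\mathbb N$, and put $\delta=1/N$. Let $\widehat Q_j(\zeta,u)$, $j\in\mathbb Z$, be polynomials of degree at most two in $u$, and let $\widehat V_j=\max_U\widehat Q_j$. Suppose that, for $u\in U$,
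$$\widehat V_j-\widehat Q_j\le M,\qquad\big|\widehat Q_j(\xi,\eta,u)+u^T\bar ru-\widehat V_{j+1}(\xi+D\eta,\eta+u)\big|\le\delta^2.\tag{8}$$
Then $\|\nabla_u^2\widehat Q_j+2\bar r\|\le C\delta$ and
$$|\widehat V_j(\xi+\alpha,\eta+\beta)-\widehat V_j(\xi,\eta)|\le C\delta\qquad\text{for }\|\alpha\|\le N,\ \|\beta\|\le\delta.\tag{9}$$
Here $C$ depends only on $U$, $M$, and bounds for $D,D^+,\bar r$. To obtain these conclusions on a bounded set of $(j,\zeta)$, it suffices to assume (8) on a larger bounded set, determined by the first set, $N$, and the same data.

**Proof.** *Step 1: dependence on $\eta$.* Given $\zeta=(\xi,\eta)$, put $\zeta^-=(\xi-D(\eta-u^0),\eta-u^0)$. On a ball of fixed radius about $\beta=0$, the function $\widehat V_j(\xi,\eta+\beta)$ is within $\delta^2$ of the polynomial
$$\widehat Q_{j-1}(\zeta^-,u^0+\beta)+(u^0+\beta)^T\bar r(u^0+\beta).$$
Write its linear and quadratic parts as $\langle p_j(\zeta),\beta\rangle$ and $\beta^T\Theta_j(\zeta)\beta$. Their coefficients are bounded, by (8) and (P). Subdividing a segment gives, for all $\beta$,
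$$|\widehat V_j(\xi,\eta+\beta)-\widehat V_j(\zeta)|\le C(\|\beta\|+\delta^2).\tag{10}$$

Join $\eta$ to $\eta+\beta$ by $O(1+\|\beta\|)$ such balls, with consecutive balls sharing a ball of fixed radius. Consecutive polynomials differ by at most $2\delta^2$ on the shared ball. By (P), they differ by at most $C\delta^2(1+\|\beta\|)^2$ at $\eta+\beta$. Summing yields
$$\big|\widehat V_j(\xi,\eta+\beta)-\widehat V_j(\zeta)-\langle p_j(\zeta),\beta\rangle-\beta^T\Theta_j(\zeta)\beta\big|\le C\delta^2(1+\|\beta\|)^3.\tag{11}$$
By (10) and (11), the polynomial has oscillation $O(1/\delta)$ on the ball of radius $1/\delta$. Thus (P) gives $\|\Theta_j\|\le C\delta$, which is the claim about the Hessian.

*Step 2: a first bound in $\xi$.* Starting from $(j,\zeta)$, make $s$ greedy steps of $(\xi,\eta)\mapsto(\xi+D\eta,\eta+u)$, ending at $\zeta'$. Put $\beta=-D^+\alpha/s$. The same actions take $\zeta+(\alpha,\beta)$ to $\zeta'+(0,\beta)$. Summing (8) along both paths gives
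$$\widehat V_j(\zeta+(\alpha,\beta))-\widehat V_j(\zeta)\ge\widehat V_{j+s}(\zeta'+(0,\beta))-\widehat V_{j+s}(\zeta')-2s\delta^2.\tag{12}$$

Let $\lambda\ge1$ and $\|\alpha\|\le\lambda^3/\delta$. Take $s=\lceil(\lambda/\delta)^{3/2}\rceil$, apply (10) at both ends, and then exchange the roles of $\xi$ and $\xi+\alpha$. We obtain
$$|\widehat V_j(\xi+\alpha,\eta)-\widehat V_j(\xi,\eta)|\le C\delta^{1/2}\lambda^{3/2}.\tag{13}$$
Subtract the expansions (11) at these two points. On the ball of radius $(\lambda/\delta)^{1/2}$, the difference of the polynomials has oscillation $O(\delta^{1/2}\lambda^{3/2})$. Therefore (P) gives
$$\|p_j(\xi+\alpha,\eta)-p_j(\xi,\eta)\|\le C\delta\lambda.\tag{14}$$

*Step 3: second differences in $\xi$.* Suppose also that $\lambda\le1/\delta$. Now take $s=\lceil\lambda^2/\delta\rceil$, so that $\|\beta\|\le C\lambda$. Add the inequalities (12) for $(\alpha,\beta)$ and $(-\alpha,-\beta)$, and expand in $\beta$ using (11).

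The linear terms at $\zeta'$ cancel. Those at $(\xi\pm\alpha,\eta)$ sum to $O(\delta\lambda^2)$ by (14). The quadratic terms, the remainders, and $s\delta^2$ are also $O(\delta\lambda^2)$. Hence
$$\widehat V_j(\xi+\alpha,\eta)+\widehat V_j(\xi-\alpha,\eta)-2\widehat V_j(\xi,\eta)\ge-C\delta\lambda^2.\tag{15}$$

*Step 4: summation over scales.* For $\|\alpha\|\le N$, put
$$d_l=2^{-l}\big(\widehat V_j(\xi+2^l\alpha,\eta)-\widehat V_j(\xi,\eta)\big),$$
and let $L$ be the least integer with $2^L\ge N$. For $l<L$, apply (15) at $\xi+2^l\alpha$ with increment $2^l\alpha$ and $\lambda=2^{l/3}$. This gives $d_l\le d_{l+1}+C\delta2^{-l/3}$.

By (13), $d_L\le C\delta^{1/2}2^{-L/2}\le C\delta$, so $d_0\le C\delta$. Exchanging the two points and using (10) proves (9).

All displacements and numbers of steps used above are bounded in terms of $N$, which proves the last assertion. ∎

**Proof of Theorem 1.** Since the loss is bounded, we may take $\varepsilon$ small. Let $x(\cdot)$ be the motion under the greedy policy, and put
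$$\phi(t)=V_*(t,x(t))-\int_0^t\ell\,ds.$$
Then $\operatorname{Loss}(Q)=\phi(0)-\phi(T)$. Choose a small $\tau>0$, independent of the control, such that $\phi$ varies by at most $\varepsilon$ on intervals of length $2\tau$.

All points used below lie within $o(1)$ of the graph of $x(\cdot)$ over $[\tau,T-\tau]$. Since $\kappa>\kappa_0$, they belong to $S$ for large $k$. Assume first that $Q\in\mathbb Q^M$.

*Step 1: a crude continuity estimate.* We claim that, for $\|y-y'\|\le h^2$,
$$|V(t_i,y,v)-V(t_i,y',v')|\le C\big(\|v-v'\|+\|y-y'\|/h+\varepsilon h\big).\tag{16}$$

By the contraction principle, $(y,v)=E_{i-1}(x^-,u^0)$ for some $x^-$ at distance $O(h)$. Varying the action leaves $y$ fixed and covers a ball of radius $h/C$ about $v$. On this ball, (3) shows that $V(t_i,y,\cdot)$ is within $\varepsilon h$ of a quadratic with oscillation $O(h)$. Property (P) and subdivision prove (16) for $y=y'$.

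Now let $y'\ne y$. Since $a_v$ is uniformly onto, the implicit function theorem provides $v''$ with
$$y'+ha(t_i,y',v'')=y+ha(t_i,y,v),\qquad\|v''-v\|\le C\|y-y'\|/h.$$
Apply the action $\mu(t_i,y,v)$ at both $(y,v)$ and $(y',v'')$. The Euler images have equal $y$-components, and their $v$-components differ by $O(\|y-y'\|/h)$. By (3) and the case already proved,
$$V(t_i,y',v'')\ge V(t_i,y,v)-C(\|y-y'\|/h+\varepsilon h).$$
Replace $v''$ by $v'$ using the same case, and exchange the two points. This proves (16).

*Step 2: one block of steps.* Use the coordinates (7) based at $(t_i,x(t_i))$, with $t_i\in[\tau,T-\tau]$. Put
$$\widehat Q_j(\zeta,u)=Q(t_{i+j},x,u)/h-j\bar q.$$
By (3), Lemma 2, and (16), condition (8) holds with $C_1\varepsilon$ in place of $\delta^2$ on any fixed bounded set, once $k$ is large. The constant $C_1$ does not depend on that set. We may therefore apply Lemma 3 with $N=\lfloor(C_1\varepsilon)^{-1/2}\rfloor$, uniformly in the base point and in $Q$.

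Let $\tilde\zeta_j$, $0\le j\le N$, be the coordinates of $x(t_{i+j})$, and let $u_j$ be the greedy actions there. Define $\zeta_0=0$ and $\zeta_{j+1}=(\xi_j+D\eta_j,\eta_j+u_j)$, using the same actions. By Lemma 2, for large $k$,
$$\|\tilde\xi_j-\xi_j\|\le CN,\qquad\|\tilde\eta_j-\eta_j\|\le\delta.$$
By (8) and a bounded number of applications of (9), the polynomials $\widehat Q_j(\tilde\zeta_j,\cdot)$ and $\widehat Q_j(\zeta_j,\cdot)$ differ by $O(\delta)$ on $U$. By (P), so do their gradients.

Since $u_j$ maximizes the first polynomial, $\langle\nabla_u\widehat Q_j(\tilde\zeta_j,u_j),u-u_j\rangle\le0$ for $u\in U$. The Hessian bound in Lemma 3 now gives, for small $\varepsilon$,
$$\widehat Q_j(\zeta_j,u)-\widehat Q_j(\zeta_j,u_j)\le C\delta\|u-u_j\|-C^{-1}\|u-u_j\|^2\le C'\delta^2.$$
Thus $\widehat V_j(\zeta_j)\le\widehat V_{j+1}(\zeta_{j+1})-u_j^T\bar ru_j+C\delta^2$.

Sum over $j<N$, and replace $\zeta_N$ by $\tilde\zeta_N$ at a cost $C\delta=CN\delta^2$. Multiplying by $h$, we get for large $k$
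$$V(t_i,x(t_i))\le V(t_{i+N},x(t_{i+N}))-\int_{t_i}^{t_{i+N}}\ell\,dt+C\varepsilon Nh.$$
Add these inequalities over consecutive blocks, from a time $t'\in[\tau,2\tau]$ to a time $t''\in[T-2\tau,T-\tau]$. Lemma 1 gives $\phi(t')-\phi(t'')\le C\varepsilon$, and the choice of $\tau$ completes this case.

*Step 3: the family $\mathbb Q_{NAF}$.* It suffices to prove $V-Q\le Ch$ at the points used above. Fix such a point $(t_i,x)$ and write $E_i(x,u^0)=(y',v')$. For $\|\beta\|\le\Lambda$, choose a nearby $x_\beta$ with $E_i(x_\beta,u^0)=(y',v'+h\beta)$ and $x_0=x$.

Regard $Q/h+\ell$ at $(t_i,x_\beta)$ as a quadratic $\pi_\beta$ in the variable $\beta'=\beta+b(t_i,x_\beta)(u-u^0)$. It approximates $V(t_{i+1},y',v'+h\beta')/h$ within $1$ on a ball of fixed radius about $\beta$. Chaining these balls, as for (11), bounds the coefficients of $\pi_\beta-\pi_0$ in terms of $\Lambda$.

Since $\nabla_uQ$ vanishes at $\tilde\mu\in U$, the gradient of $\pi_\beta$ is bounded at some point within distance $C_2$ of $\beta$. Here $C_2$ is independent of $\Lambda$. Fix $\Lambda$ much larger than $C_2$, and let $\beta$ run over $0$ and $\Lambda$ times the coordinate vectors. The affine map $\nabla\pi_0$ is then bounded at the vertices of a uniformly nondegenerate simplex. Its coefficients are therefore bounded, and $V-Q\le Ch$ follows. ∎

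## C APPENDIX: THEOREM 2

Let $\bar H(p)=\max_U(\langle p,u\rangle-u^T\bar ru)$. Its gradient is the maximizer, so it is bounded and Lipschitz. On any Euclidean space, $\chi$ denotes a smooth function with values in $[0,1]$ that equals $1$ on the unit ball and $0$ outside the ball of radius $2$.

**Lemma 4.** There are constants $\Lambda>2$ and $C$, depending only on $U$ and eigenvalue bounds for $\bar r$, with the following property. For $\bar p\in\mathbb R^m$, $\delta\in(0,1]$, and $L\in\mathbb N$, there is a function $\Phi(s,\eta;\nu)$, defined for $\|\nu\|\le L\delta$, such that:

1. $\Phi$ is smooth in $(s,\eta)$, and these derivatives are jointly continuous in all variables.
2. $\Phi=0$ if $\nu=0$ or $\max(|s|,\|\eta\|)\ge C\delta^{-2}\Lambda^L$, and $\Phi$ is $C\delta^{-2}\Lambda^L$-Lipschitz in $\nu$.
3. $\nabla_\eta\Phi(0,0;\nu)=\nu$, $\|\nabla_\eta\Phi\|\le CL\delta$, and the second derivatives in $(s,\eta)$ are bounded by $C\delta^2$.
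4. $|\partial_s\Phi+\bar H(\bar p+\nabla_\eta\Phi)-\bar H(\bar p)|\le C\delta^2$.

**Proof.** Put $p_l=\bar p+l\nu/L$, $u_l=\nabla\bar H(p_{l-1})$, and $\rho_l=\delta^{-2}\Lambda^{L-l}$. Define $\Phi=\sum_{l=1}^L\Phi_l$, where
$$\Phi_l=\chi\Big(\frac s{\rho_l}\Big)\chi\Big(\frac{\eta-su_l}{\delta\rho_l}\Big)\Big[\langle p_l-p_{l-1},\eta\rangle-s\big(\bar H(p_l)-\bar H(p_{l-1})\big)\Big].$$
The bracket equals $\langle p_l-p_{l-1},\eta-su_l\rangle$ plus $s$ times a constant of size $O(\delta^2)$. Hence
$$\Phi_l=\delta^2\rho_l\,\Psi_l\Big(\frac s{\rho_l},\frac{\eta-su_l}{\delta\rho_l}\Big),$$
with $\Psi_l$ uniformly bounded in $C^2$. It follows that
$$\|\nabla_\eta\Phi_l\|\le C\delta,\qquad|\partial_s\Phi_l+\langle u_l,\nabla_\eta\Phi_l\rangle|\le C\delta^2,\qquad\|\nabla^2_{s,\eta}\Phi_l\|\le C/\rho_l.\tag{17}$$

On the support of $\Phi_l$, the bracket is $O(\delta^2\rho_l)$ and is $C\rho_l$-Lipschitz in $\nu$. The cutoff is $C/\delta$-Lipschitz in $\nu$. So $\Phi_l$ is $C\rho_l$-Lipschitz in $\nu$. Properties 1–3 follow by summation.

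Let $O_l=\{|s|\le2\rho_l,\ \|\eta-su_l\|\le2\delta\rho_l\}$. Since $\|u_{l+1}-u_l\|\le C\delta$, a large fixed $\Lambda$ makes both cutoffs in $\Phi_l$ equal to $1$ near $O_{l+1}$.

Outside $O_1$, property 4 is trivial. At any other point, take the largest $l$ for which the point belongs to $O_l$. Near it, the later terms vanish and the earlier terms sum to
$$\langle p_{l-1}-\bar p,\eta\rangle-s\big(\bar H(p_{l-1})-\bar H(\bar p)\big).$$
The expression in property 4 is therefore $\partial_s\Phi_l+\bar H(p_{l-1}+\nabla_\eta\Phi_l)-\bar H(p_{l-1})$. By (17), this is $O(\delta^2)$. ∎

**Proof of Theorem 2.** Write $x_i=(y_i,v_i)=x(t_i)$ and $I=\{i:(t_i,x_i)\in\Omega\}$. Put
$$K=k^{1/8},\qquad L=\Big\lfloor\frac{\ln k}{16\ln\Lambda}\Big\rfloor,\qquad\delta=\frac{2\theta\max_S\|r\|}{L}.$$
For large $k$, we have $\delta\le1$, and the support radius and Lipschitz constant in property 2 are at most $K$. In this proof, constants implicit in $O(\cdot)$ may depend on $\Omega$ and $\theta$, while $C$ does not.

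*Step 1: construction.* For $i\in I$, use the coordinates (7) based at $(t_i,x_i)$. Let $\Pi$ be the orthogonal projection onto $(\operatorname{ran}\bar a_v)^\perp$, and put $\lambda_i=2\Pi e/\|\Pi e\|^2$. Since $\Omega\subset G$ is compact and the rank is constant, $\lambda_i$ is a bounded Lipschitz function of the base point.

We have $\lambda_i^TD=0$ and $\langle\lambda_i,e\rangle=2$. Call $\langle\lambda_i,\xi\rangle$ the *label* of a point. By Lemma 2, at points with coordinates $O(K^3)$, and up to errors $O(hK^6)$,
$$\text{an Euler step preserves the label, and an exact step increases it by }1.\tag{18}$$

Let $\Phi^i$ be given by Lemma 4 with $\bar p=p_*(t_i,x_i)$ and $\bar r=r(t_i,x_i)$. Put $\nu_i=2\bar rw_i-\bar p$, so that $\|\nu_i\|\le L\delta$. Define
$$\psi_i(\xi)=\chi(8\langle\lambda_i,\xi\rangle)\,\chi(\xi/K^3),\qquad W^i(t_{i+j},x)=\Phi^i\big(j,\eta;\psi_i(\xi)\nu_i\big).$$
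With $W=\sum_{i\in I}W^i$, let $Q$ be given by (1) and
$$V=V_*+hW,\qquad P=hr,\qquad\tilde\mu=\tfrac12r^{-1}p,\qquad p=b^T\nabla_vV.$$
For large $k$, $W$ vanishes at time $T$, as required by (3).

*Step 2: the terms $W^i$ do not interact.* In the coordinates based at $(t_i,x_i)$, let
$$Z_i=\big\{|j|\le K+1,\ \|\eta\|\le2K,\ \|\xi\|\le3K^3,\ |\langle\lambda_i,\xi\rangle|\le\tfrac13\big\}.$$
This set contains the support of $W^i$. It also contains every point of $S$ that an Euler step can take into that support. Indeed, such a point is within $O(Kh)$ of the base point. The step therefore changes $\eta$ by $O(1)$ and $\xi$ by $O(K)$, and it changes the label by $o(1)$ in view of (18).

For $|s-i|\le K+1$, Taylor's formula shows that $x_s$ has coordinates $O(K^2)$. By (18), its label is $s-i+O(hK^7)=s-i+o(1)$. In particular, $(t_s,x_s)\notin Z_i$ for $s\ne i$. Also, any $(t_s,y,v)\in Z_i$ satisfies
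$$\|y_s-y\|=O(K^3h^2),\qquad\big|h^{-2}\langle\lambda_i,y_s-y\rangle-(s-i)\big|\le\tfrac13+o(1).$$
If this point also belongs to $Z_{i'}$, then $\|\lambda_i-\lambda_{i'}\|=O(Kh)$. Subtracting the two estimates gives $|i-i'|\le\frac23+o(1)$. Thus the sets $Z_i$ are pairwise disjoint for large $k$.

For $i\in I$, property 3 now gives $p(t_i,x_i)=2\bar rw_i$, so $\mu(t_i,x_i)=w_i$. For $i\notin I$, we have $p(t_i,x_i)=p_*(t_i,x_i)$, with the same conclusion.

Outside the sets $Z_i$ we have $p=p_*$, and on $Z_i$
$$p-p_*=b^T\bar b^{-T}\nabla_\eta\Phi^i=\nabla_\eta\Phi^i+O(Kh).\tag{19}$$
Hence $p$ is bounded on $S$, and $Q\in\mathbb Q^M$ with $M$ independent of $k$.

*Step 3: the residual.* By (1), $Q=V+h(\langle p,u\rangle-u^Tru-H(t,x,p))$. Let $x'=E_s(x,u)$. By (6) and Taylor's formula, the signed residual in (3), divided by $h$, is within $C\omega(k^{-1/2})$ of
$$W(t_s,x)-W(t_{s+1},x')+\langle p-p_*,u\rangle-H(t_s,x,p)+H(t_s,x,p_*).\tag{20}$$
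This expression vanishes unless $(t_s,x)$ lies in some $Z_i$, and in that case only $W^i$ contributes.

During the Euler step, $\psi_i$ changes by $O(hK^6+K^{-2})$. By property 2, this changes $\Phi^i$ by $O(hK^7+K^{-1})=O(k^{-1/8})$. Lemma 2 and property 3 then give
$$\big|W(t_{s+1},x')-W(t_s,x)-\partial_s\Phi^i-\langle\nabla_\eta\Phi^i,u\rangle\big|\le C\delta^2+O(k^{-1/8}).$$

Substitute this and (19) into (20), and replace $r,p_*$ by their values at the base point. Up to an error $C\delta^2+C\omega(k^{-1/2})+O(k^{-1/8})$, the result is
$$-\partial_s\Phi^i-\bar H(\bar p+\nabla_\eta\Phi^i)+\bar H(\bar p).$$
Property 4 bounds this by $C\delta^2$. Since $\delta\le C\theta/\ln k$, we obtain (4) for large $k$.

*Step 4: the loss.* Suppose that every optimal motion meets $G$. The optimal motions form a compact set in the uniform norm, so there is a compact $\Omega\subset G$ whose interior meets each of them.

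Fix $0<\theta'\le\frac12\operatorname{diam}U$. Choose $w_i\in U$ inductively, at distance $\theta'$ from $\mu_*(t_i,x_i)$ inside $\Omega$ and equal to it outside. The first part of the theorem applies with a sufficiently large $\theta$.

Suppose that the loss tends to zero along a subsequence. By (5) and the Arzelà–Ascoli theorem, a further subsequence of the motions converges uniformly to an optimal motion. These motions eventually spend a fixed positive time in $\Omega$, during which $\|u-\mu_*\|\ge\theta'/2$. This contradicts (5). ∎

## D APPENDIX: THEOREMS 3 AND 4

Put $A=I+hF$, and let $\Delta$ be the forward difference operator. Let $\varphi_h$ be the characteristic polynomial of $-FA^{-1}$. Denote by $\mathcal P$ the space of $\mathbb R^m$-valued sequences satisfying $\Delta\varphi_h(\Delta/h)\pi=0$.

This space contains the constants. Since $\Delta A^{-j}=-hFA^{-1}A^{-j}$, the Cayley–Hamilton theorem shows that it also contains every sequence $\bar r^{-1}B^T(A^T)^{-j}p$ with $p\in\mathbb R^n$. Write
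$$\|\pi\|_N^2=\frac1N\sum_{j=0}^{N-1}\pi_j^T\bar r\pi_j.$$

**Lemma 5.** There are $\tau_0>0$ and $C$ such that $\max_{j<N}\|\pi_j\|\le C\|\pi\|_N$ whenever $\pi\in\mathcal P$ and $Nh\le\tau_0$.

**Proof.** The claim is trivial for $N\le n$. For $N>n$, consider one component of $\pi$ and put $Y_j=(N^s\Delta^s\pi_j)_{s=0}^n$. Then
$$Y_{j+1}=Y_j+N^{-1}(\mathcal N+O(Nh))Y_j,$$
where $\mathcal N$ is the nilpotent shift matrix. The discrete Gronwall inequality gives
$$\pi_j=\sum_{s=0}^n\binom jsN^{-s}Y_0^{(s)}+O(Nh\|Y_0\|),\qquad j<N.$$
The mean-square Gram matrices of the sequences $\binom jsN^{-s}$, $0\le j<N$, are positive-definite. As $N\to\infty$, they converge to the Gram matrix of the functions $t^s/s!$ on $[0,1]$. Their eigenvalues are therefore uniformly bounded below.

For small $\tau_0$, the component thus has root mean square at least $\|Y_0\|/C$ and maximum modulus at most $C\|Y_0\|$. ∎

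**Proof of Theorem 3.** (a) Let
$$\mathcal O=\{(t,x)\in S:\ t<T,\ \mu_*(t,x)\in\operatorname{int}U\}.$$
We first show that the greedy policies converge to $\mu_*$ at the grid times, uniformly on every compact $Z\subset\mathcal O$.

Fix $(t_i,x)\in Z$, and put $\bar r=r(t_i,x)$ and $\bar\mu=\mu_*(t_i,x)$. Let $u_0,u_1,\dots$ be the greedy actions along the Euler trajectory from this point. By (3) and Lemma 1, their return is $V_*(t_i,x)-o(1)$. The same is true when they are applied to (2) as an open-loop control.

Fix a small $\tau>0$, and choose a power of two $N_0$ with $\tau/2<N_0h\le\tau$. By (5) and the continuity of $\mu_*$,
$$\|u-\bar\mu\|_{N_0}\le\omega_1(\tau)+o(1),$$
uniformly on $Z$, where $\omega_1(\tau)\to0$ as $\tau\to0$.

For $N=N_0,N_0/2,\dots,1$, let $\pi^N\in\mathcal P$ minimize $\|u-\pi\|_N$. Orthogonality gives $\sum_{j<N}A^{-j}B(u_j-\pi_j^N)=0$, so $u$ and $\pi^N$ lead to the same Euler state after $N$ steps.

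Suppose that $\pi^N_j\in U$ for all $j<N$. Sum (3) along both trajectories, and replace $q,r$ by their values at $(t_i,x)$. Since $u$ is greedy,
$$\|u-\pi^N\|_N^2=\|u\|_N^2-\|\pi^N\|_N^2\le2\varepsilon_k+CNh.$$
For $N\ge2$, the sequence $\pi^{N/2}-\pi^N$ is the orthogonal projection of $u-\pi^N$ on the shorter window. Lemma 5 therefore gives
$$\max_{j<N/2}\|\pi_j^{N/2}-\pi_j^N\|\le C\sqrt{\varepsilon_k+Nh}.$$
In the same way, $\max_{j<N_0}\|\pi_j^{N_0}-\bar\mu\|\le C\|u-\bar\mu\|_{N_0}$.

Consequently, as long as the preceding projections take values in $U$,
$$\max_{j<N}\|\pi_j^N-\bar\mu\|\le C\big(\omega_1(\tau)+\sqrt\tau+\sqrt{\varepsilon_k}\ln k\big)+o(1).\tag{21}$$
For small $\tau$ and large $k$, the right side is less than the distance from $\mu_*(Z)$ to $\partial U$. Then $\pi^N$ also takes values in $U$ on its window, and the induction continues to $N=1$. Since $\pi_0^1=u_0=\mu(t_i,x)$, letting $k\to\infty$ and then $\tau\to0$ in (21) proves the uniform convergence.

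Now let $x(\cdot)$ be a uniform limit of a subsequence of the motions of (2) under the greedy policies. It starts in $\mathcal O$, which is relatively open in $S$. Let $t^*\le T$ be the first time it leaves $\mathcal O$.

Before $t^*$, the controls converge to $\mu_*(t,x(t))$. By Peano's theorem, the restriction of $x(\cdot)$ to $[0,t^*]$ extends to an optimal motion. The hypothesis then forces $t^*=T$. By (5) and dominated convergence, the loss tends to zero along the subsequence. Every subsequence has such a further subsequence, which proves (a).

(b) Suppose that $\varepsilon_k\ln^2k\ge\gamma_0>0$ for infinitely many $k$. Repeat Step 4 of the proof of Theorem 2, choosing $\Omega$ inside $G\cap\{\mu_*\in\operatorname{int}U\}$. There $\tilde\mu_*=\mu_*$, so we can take $\theta=\theta'$.

Choose $\theta$ so small that $C\theta^2\le\gamma_0/2$ in (4). Hölder continuity gives $\omega(k^{-1/2})=o(\ln^{-2}k)$. The constructed functions are therefore $\varepsilon_k$-solutions for infinitely many $k$, and their losses are bounded away from zero. ∎

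**Proof of Theorem 4.** Here $V_*=2v+1-t$, and the loss of a control is $\int_0^1(1-u)^2dt$. Write $s=1-u\in[0,2]$. At time $t_j$, put
$$\eta=j-\frac vh,\qquad\xi=\frac{j(j-1)}2-\frac y{h^2},\qquad\Gamma=\xi-j\eta+\frac{\eta^2+\eta}4.$$
An Euler step maps $(\xi,\eta)$ to $(\xi+\eta,\eta+s)$ and decreases $\Gamma$ by
$$s\Big(j-\frac\eta2+\frac{3-s}4\Big).$$
The inequality $\eta\le2j$ is preserved by these steps. Under it, the decrease is at least $s/4$. For $s>0$, equality holds only if $s=2$ and $\eta=2j$.

Let $x_i=(-t_i^2/2,-t_i)$ be the exact motion under $u\equiv-1$. At $(t_i,x_i)$, we have $\eta=2i$ and $\Gamma=0$. Consider the set
$$Y=\{\Gamma=-\tfrac12,\ \eta\in2\mathbb Z\}.$$
If an Euler trajectory from $(t_i,x_i)$ reaches $Y$, then $\sum s_j$ up to that time is a positive even integer, and $\sum s_j/4\le1/2$. Equality must therefore hold at every step, which forces $s_i=2$. Conversely, the sequence $s=(2,0,\dots,0)$ enters $Y$ after one step and stays there.

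Put $\varepsilon=16/k$. For a large $\Lambda$, let
$$\psi(t_j,x)=\max\big\{0,\ 1-\Lambda\big(|\Gamma+\tfrac12|+\operatorname{dist}(\eta,2\mathbb Z)\big)\big\}.$$
Define $Q$ backward in time by
$$Q(t_j,x,u)=-hu^2+V(t_{j+1},x')+\varepsilon h\,\psi(t_{j+1},x'),\qquad x'=E_j(x,u).$$
This is a continuous $\varepsilon$-solution, and
$$V(t_i,x)=V_*(t_i,x)+h\max_{s_i,\dots,s_{k-1}}\sum_{j=i}^{k-1}\big(\varepsilon\psi_{j+1}-s_j^2\big),\tag{22}$$
where $\psi_{j+1}$ is evaluated along the Euler trajectory. Hence $V\le V_*+16h$ and $Q\ge V_*-4h$, so $V-Q\le20h$.

Let $i<3k/4$ and $x=x_i$. The sequence $(2,0,\dots,0)$ gives the sum in (22) the positive value $\varepsilon(k-i)-4$. Thus every maximizing sequence has some $\psi_{j+1}>0$. As $\Lambda\to\infty$, every limit of maximizing sequences therefore reaches $Y$, and so begins with $s_i=2$.

For large $\Lambda>4/\varepsilon$, every maximizing sequence consequently has $s_i=2-\alpha$ with $0\le\alpha<\min(1,\varepsilon/4)$. Its sum is at most
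$$\varepsilon(k-i)-4+4\alpha-\varepsilon\min(1,\Lambda\alpha),$$
which forces $\alpha=0$.

A single $\Lambda$ works for all $i<3k/4$. The unique greedy action at each of these points $(t_i,x_i)$ is then $-1$. By induction, the policy applies $u=-1$ to the differential equation throughout $[0,3/4)$, and $\operatorname{Loss}(Q)\ge3$. ∎
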